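\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}

\begin{document}
\title{Fixation of Preferences under Partner Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Wang and Wu (2026) identify preferences that never earn less than a rival when a continuum of agents choose their partners. We determine how much of this protection survives with an even number $N$ of agents. Our measure is the probability that one mutant takes over in a Moran process, in the worst case over mutants and stable outcomes. With observable types, and a weakening of stability that ensures existence, the lowest attainable order is $N^{-(3/2-v/m)}$, where $v$ is the minmax payoff and $m$ is the maximum joint payoff. It is attained by combining efficiency among insiders with hostility toward outsiders. With unobservable types, we consider games in which efficient play is unique up to roles and pays the roles unequally. In these games, every type that is dominant in the continuum has a worst-case takeover probability bounded away from zero. Under a further condition, which is automatic with two actions, types that are not dominant achieve $O(N^{-1+\eta})$ for any $\eta>0$. No type achieves less than $1/N$.
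\end{abstract}

\section{Introduction}

Evolutionary arguments for a preference usually compare average payoffs in an infinite population. A preference passes the test if its carriers never earn less than those of a rival. Actual populations are finite, however, and a new preference starts with one carrier. How well does passing the test protect a large population from that agent's descendants?

We ask this question in the model of Wang and Wu (2026), henceforth WW. There, a continuum of agents form stable matches, and each pair plays a correlated equilibrium of a finite symmetric game. A type is \emph{evolutionarily dominant} if it earns at least as much as any rival, at every population share and in every stable outcome. WW show that morally constrained selfish types and parochial efficient types are dominant when types are observable, and that the latter remain so when types are private.

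We replace the continuum by an even number $N$ of agents, who reproduce in proportion to their positive material payoffs. The \emph{vulnerability} of a type is the largest probability, over all mutants and all selections of stable outcomes, that a single mutant takes over. If the dominance inequality held exactly with $N$ agents, vulnerability would be at most $1/N$, the probability under neutral drift. But the inequality can bind in the continuum, so small corrections matter. We prove lower bounds on vulnerability and construct types that attain or approach them.

We start with complete information, where we weaken stability slightly to guarantee existence. Let $v$ be the minmax payoff and $m$ the maximum joint payoff, so that $0<v\le m/2$. In every game, every type has vulnerability at least of order
\[
N^{-(3/2-v/m)}.
\]
This order is attained by a type that maximizes joint payoff with its own kind and minimizes the payoff of anyone else (Proposition \ref{p:best}). The exponent is decided by a single match. Whenever the number of mutants is odd, one of them must be paired with an incumbent, and the effects of this match accumulate like a harmonic series. We also compute the exponent of every dominant type that treats all outsiders alike (Proposition \ref{p:formula}). Neither class in WW improves on the order $1/N$, and both can be polynomially worse.

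Under incomplete information, the ranking of types can be reversed. As in WW, agents observe labels whose type compositions are known. Consider games in which efficient play is unique up to roles and pays the roles unequally, such as the Battle of the Sexes. In these games, \emph{every} type that is dominant in the continuum has vulnerability bounded away from zero, however large the population (Proposition \ref{p:constant}). Suppose in addition that no reply to the better-paid action earns $m/2$ or more, which is automatic with two actions. Then for every $\eta>0$ some type, necessarily not dominant, has vulnerability $O(N^{-1+\eta})$, and no type has less than $1/N$ (Proposition \ref{p:guarded}). Finally, we find how fast WW's guarantee for parochial efficient types is approached. At fixed population shares, their largest payoff disadvantage has exact order $N^{-1/2}$ whenever some efficient action pair pays the partners unequally (Proposition \ref{p:rate}).

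Apart from WW, the closest paper is Herold and Kuzmics (2009). They show that, under random matching and observable types, preferences that discriminate by the opponent's type can sustain payoffs above the minmax level. The idea of holding outsiders to that level is theirs. Under partner choice a mutant can avoid punishment almost entirely, and our contribution is to compute what the remaining punishment is worth.

\subsection{Related Literature}

The reproduction process is due to Moran (1958), and we follow Nowak et al.\ (2004) in comparing fixation probabilities with $1/N$. Cooney, Allen, and Veller (2016) study a Moran process with an exogenous degree of assortment. Exogenous assortment also underlies the theory of preference evolution in Alger and Weibull (2013). Here assortment results from stability and must respect the indivisibility of agents.

That finite populations can favor spite goes back to Hamilton (1970) and Schaffer (1988), and Ok and Vega-Redondo (2001) examine the role of population size when preferences are unobservable. Under uniform random matching, finiteness changes payoffs by $O(1/N)$ in each state. The corrections studied here are much larger when mutants are rare. Combinations of kindness to insiders and hostility to outsiders appear in Sethi and Somanathan (2001) and Choi and Bowles (2007). We borrow the use of indifferent mutants from Dekel, Ely, and Yilankaya (2007).

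\section{Population, Material Game, and Fixation}\label{s:model}

The material game has a finite action set $A$ and payoffs $\pi:A^2\to(0,\infty)$, with minimum $\underline\pi$ and maximum $\bar\pi$. Let $m$ be the maximum of $\pi(a,b)+\pi(b,a)$, let $\E$ be the set of maximizers, and put $h=m/2$. Note that $h\le\bar\pi<m$. The \textbf{minmax payoff} is
\[
v=\min_{z\in\Delta(A)}\max_{a}\pi(a,z)=\max_{z\in\Delta(A)}\min_{a}\pi(z,a).
\]
Since $\pi(z,z)\le h$ for all $z$, we have $v\le h$.

An \textbf{agreement} is a distribution $\alpha\in\Delta(A^2)$, with the agent's own action listed first. Her partner sees the reversed agreement $\rho(\alpha)$. We call $\alpha$ \textbf{symmetric} if $\rho(\alpha)=\alpha$ and \textbf{efficient} if $\alpha[\E]=1$. For $W:A^2\to\mathbb R$, write $W(\alpha)$ for the expectation of $W$. The agreement is \textbf{$W$-obedient} if
\[
\sum_b\alpha[a,b]\,\bigl(W(a,b)-W(a',b)\bigr)\ge0\quad\text{for all }a,a'\in A.
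\]
A correlated equilibrium is an agreement that is obedient for both partners.

A type $\theta$ obtains utility $u_\theta(a,b,t)$ from playing $a$ against a type-$t$ partner who plays $b$. Given a rival $\tau$, we write $U=u_\theta(\cdot,\cdot,\theta)$ and $V=u_\theta(\cdot,\cdot,\tau)$. A type is \textbf{simple} if $V$ is the same for all $\tau\ne\theta$. We assume that all types constructed below are available, in distinct copies if needed.

\begin{example}\label{e:types}
Let $J(a,b)=\pi(a,b)+\pi(b,a)$. The following types are simple.
\begin{center}
\begin{tabular}{lcc}
type & $U(a,b)$ & $V(a,b)$\\\hline
indifferent (denoted $\iota$) & $0$ & $0$\\
efficient & $J(a,b)$ & $J(a,b)$\\
morally constrained selfish & $\pi(a,b)\mathbf 1_{\{(a,b)\in\E\}}$ & $\pi(a,b)\mathbf 1_{\{(a,b)\in\E\}}$\\
parochial efficient & $J(a,b)$ & $0$\\
opportunistic & $J(a,b)$ & $\pi(a,b)$\\
hostile & $J(a,b)$ & $-\pi(b,a)$
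\end{tabular}
\end{center}
The opportunistic type appears, without a name, in Example 1 of WW.
\end{example}

The population size $N$ is even. In \textbf{state} $k\in\{1,\dots,N-1\}$ there are $k$ mutants of type $\tau$ and $N-k$ incumbents of type $\theta\neq\tau$. A \textbf{selection} assigns to each state an outcome that is stable in the sense specified below. Let $G_\theta(k)$ and $G_\tau(k)$ be the resulting average expected material payoffs.

In each period, one type reproduces with probability proportional to its total expected payoff. The offspring replaces a uniformly chosen agent, and the population rematches. By the standard formula for birth--death chains (see Nowak et al., 2004), one mutant takes over with \textbf{fixation probability}
\begin{equation}\label{eq:fix}
\phi_N=\Biggl(\sum_{j=0}^{N-1}\prod_{k=1}^{j}\frac{G_\theta(k)}{G_\tau(k)}\Biggr)^{-1}.
\end{equation}
It is convenient to work with the \textbf{excess payoffs}
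\[
X_\tau=k(G_\tau-h),\qquad X_\theta=(N-k)(G_\theta-h).
\]
No pair earns more than $m$, so $X_\theta+X_\tau\le0$. Asymptotic statements refer to $N\to\infty$ with the game and the incumbent type fixed. The symbol $\asymp$ denotes equality up to positive constant factors, and $y^+=\max\{y,0\}$.

\section{Fixation with Complete Information}\label{s:complete}

\subsection{Stable Outcome}

An \textbf{outcome} gives each agent $i$ a partner $\mu(i)\ne i$ and an agreement $\alpha_i$, with $\mu(\mu(i))=i$ and $\alpha_{\mu(i)}=\rho(\alpha_i)$. Her material payoff is $x_i=\pi(\alpha_i)$.

\begin{definition}\label{d:stable}
An outcome is \textbf{stable} if every pair plays a correlated equilibrium and no two agents can \emph{block}, that is, propose a correlated equilibrium that both strictly prefer to their current positions. It is \textbf{weakly stable} if this holds when two agents of the same type who are not current partners may propose only symmetric agreements.
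\end{definition}

WW apply the first notion to a continuum in which a share $\varepsilon$ has type $\tau$. They call $\theta$ \textbf{dominant} if $G_\theta\ge G_\tau$ for every $\tau$, every $\varepsilon\in(0,1)$, and every stable outcome. We always use the word in this continuum sense.

In the continuum, both members of a blocking pair can be drawn from the same position, and the two notions coincide. Indeed, if two agents of one type block with $\alpha$, then two copies of the worse-off agent block with its symmetrization $(\alpha+\rho(\alpha))/2$. WW use this observation in their existence proof. With finitely many agents, the stronger notion runs into the roommate problem of Gale and Shapley (1962).

\begin{example}\label{e:games}
Consider two games from WW, a Battle of the Sexes on the left and a prisoners' dilemma on the right.
\begin{center}
\begin{tabular}{c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{$x$}&\multicolumn{1}{c}{$y$}\\\cline{2-3}
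$x$&$1,1$&$4,2$\\\cline{2-3}
$y$&$2,4$&$1,1$\\\cline{2-3}
\end{tabular}
\qquad\qquad
\begin{tabular}{c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{$x$}&\multicolumn{1}{c}{$y$}\\\cline{2-3}
$x$&$4,4$&$1,5$\\\cline{2-3}
$y$&$5,1$&$3,3$\\\cline{2-3}
\end{tabular}
\end{center}
In the first game, let $N\ge4$, let the incumbents maximize their own material payoffs, and let a single mutant have $x$ as a strictly dominant action. The mutant's partner earns $2$. Some other incumbent earns at most $3$. These two can block with a lottery over $(x,y)$ and $(y,x)$ that pays them $2.5$ and $3.5$. Hence no outcome is stable.
\end{example}

\begin{lemma}\label{l:exist}
For any game, any two types, and any state, a weakly stable outcome exists.
\end{lemma}

In this section, selections range over weakly stable outcomes.

\begin{definition}
The \textbf{vulnerability} $\Phi_N(\theta)$ is the supremum of $\phi_N$ over all mutants $\tau\ne\theta$ and all selections.
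\end{definition}

Like dominance, vulnerability considers every rival and every stable outcome.

\subsection{The Lowest Attainable Vulnerability}

\begin{proposition}\label{p:best}
For any material game there are constants $c,C>0$ such that the following hold for every even $N$ and every selection.
\begin{itemize}
\item[(i)] Against any incumbent, an opportunistic mutant has $\phi_N\ge cN^{-(3/2-v/m)}$.
\item[(ii)] Against a hostile incumbent, any mutant has $\phi_N\le CN^{-(3/2-v/m)}$.
\end{itemize}
Consequently, $\inf_\theta\Phi_N(\theta)\asymp N^{-(3/2-v/m)}$.
\end{proposition}

Both types sort with their own kind. There is therefore one mixed pair when $k$ is odd and none when $k$ is even. In that pair, an opportunistic mutant secures $v$, while a hostile incumbent concedes at most $v$. The loss of $h-v$ is spread over $k$ mutants in every second state. Over the whole path to fixation, it lowers their prospects by a factor of order $N^{(h-v)/m}$ relative to drift.

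Neither bound depends on how outcomes are selected. In particular, both apply to stable outcomes whenever these exist. Part (i) implies that no preference makes takeover exponentially unlikely, or even as unlikely as $N^{-3/2}$.

\subsection{The Vulnerability of Dominant Types}

The hostile type is dominant, because in the continuum it matches only with itself and plays efficiently. Dominance thus does not distinguish it from the two classes in WW. Vulnerability does.

For a simple type $\theta$, let $w$ be the highest value of $U(\alpha)$ over symmetric $U$-obedient agreements. Define
\begin{align*}
Y&=\max\{\pi(\rho(\alpha)):\alpha\text{ is $V$-obedient}\},\\
Z&=\max\{\pi(\rho(\alpha)):\alpha\text{ is $V$-obedient and }V(\alpha)\ge w\},
\end{align*}
with $Z=-\infty$ if the second set is empty. An outsider can extract $Y$ from an incumbent who has nowhere else to go, and $Z$ from one who could leave for her own kind.

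\begin{proposition}\label{p:formula}
In any material game, if $\theta$ is simple and dominant with complete information, then $\Phi_N(\theta)\asymp N^{-\gamma(\theta)}$, where
\[
\gamma(\theta)=\frac32-\frac{Y+(Y+Z-m)^+}{m}>0 .
\]
\end{proposition}

A parochial efficient type has $Y=\bar\pi$ and $Z=-\infty$, so $\gamma=3/2-\bar\pi/m\le1$. Two morally constrained selfish agents have an efficient correlated equilibrium (WW, Lemma 1). Symmetrizing it gives $w=Z=h\le Y$, so $\gamma=2-2Y/m\le1$. For the games of Example \ref{e:games}, the exponents are as follows. Larger values mean better protection, and drift corresponds to $1$.
\begin{center}
\begin{tabular}{lcc}
 & Battle of the Sexes & prisoners' dilemma\\\hline
morally constrained selfish & $2/3$ & $3/4$\\
parochial efficient & $5/6$ & $7/8$\\
hostile & $29/24$ & $9/8$
\end{tabular}
\end{center}

\section{Fixation with Incomplete Information}\label{s:incomplete}

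\subsection{Stable Outcome with Incomplete Information}

An outcome now also partitions the agents into public \textbf{labels}. Label $\lambda$ has $n_\lambda$ members, of whom $r_\lambda$ are known to be incumbents, with $\sum_\lambda r_\lambda=N-k$. As in WW, the shares $q_\lambda=r_\lambda/n_\lambda$ are distinct, and the matching and agreements reveal nothing further. Thus all assignments of types that are consistent with these counts are equally likely. Writing $q_i$ for the share in agent $i$'s label, we have
\[
X_\theta=\sum_iq_i(x_i-h),\qquad X_\tau=\sum_i(1-q_i)(x_i-h).
\]

Agents know their own types and use Bayes' rule. If $i$ is an incumbent, she believes that $j\ne i$ is an incumbent with probability
\[
p_{ij}=\begin{cases}q_j&\text{if their labels differ,}\\[2pt]
p_\lambda:=\dfrac{r_\lambda-1}{n_\lambda-1}&\text{if both have label }\lambda.\end{cases}
\]
Her utility under belief $p$ is $W_p=pU+(1-p)V$. Her current expected utility is $z_i=W_{p_{i\mu(i)}}(\alpha_i)$.

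\begin{definition}\label{d:ii}
A \textbf{blocking pair} consists of two agents, a targeted type for each, and a proposed agreement. The targeted types must have positive joint probability. Given that the other agent's targeted type obeys, each targeted type must find obedience optimal and obtain strictly more than her current expected utility, in each of the following cases:
\begin{itemize}
\item[(i)] the other agent's nontargeted type stays out, so that she is sure to face the targeted type;
\item[(ii)] that type joins and responds to recommendations by an arbitrary map $A\to A$.
\end{itemize}
An outcome is \textbf{stable} if every possible type of every agent finds it optimal to obey her agreement and there is no blocking pair.
\end{definition}

The continuum notion in WW is the same, with finitely many labels of positive mass and with $p_\lambda=q_\lambda$. Dominance with incomplete information is defined from it as before. We write $\Phi^*_N(\theta)$ for the supremum of $\phi_N$ over all mutants and all selections of outcomes that are stable in the sense of Definition \ref{d:ii}. Such a selection always exists for the indifferent mutant (Lemma \ref{l:pool}).

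\begin{remark}
Definition \ref{d:ii} places no symmetry restriction on proposals. The results below also hold if it is weakened as in Definition \ref{d:stable}, because our upper bounds use only symmetric proposals and proposals between current partners.
\end{remark}

\subsection{Dominance Implies Vulnerability}

Let $\sigma=\max_{(a,b)\in\E}\pi(a,b)-h\ge0$. A game has \textbf{unequal roles} if $\E=\{(a^*,a^\dagger),(a^\dagger,a^*)\}$ and $\pi(a^*,a^\dagger)=h+\sigma>h$. This is the class in Proposition 5 of WW. By their Proposition 6, parochial efficient types are dominant with incomplete information in every game. The next example shows what changes with finitely many agents.

\begin{example}\label{e:ten}
Take the Battle of the Sexes in Example \ref{e:games}, with parochial efficient incumbents and efficient mutants. One label has three members, including one incumbent. Another has seven members, including three incumbents. Each member of the small label is matched with a member of the large one and earns $4$, leaving $2$ to her partner. The other four agents pair up and assign the efficient roles by a fair coin.

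Play is efficient, so everyone obeys and no mutant can gain. An incumbent in the large label discounts herself, and so believes that \emph{every} other agent is an incumbent with probability $1/3$. She has no reason to move. The incumbent in the small label already has the best available partner. The outcome is stable, yet $G_\theta=41/14<64/21=G_\tau$.
\end{example}

The transfer in this example is small. But similar arrangements can coexist at different scales, and they can be adapted to any dominant type.

\begin{proposition}\label{p:constant}
Suppose that the game has unequal roles. If $\theta$ is dominant with incomplete information, then $\inf_N\Phi_N^*(\theta)>0$. This bound is achieved by an indifferent mutant, with a selection in which all play is efficient. If $\theta$ is simple, it is also achieved by an efficient mutant.
\end{proposition}

Dominance must hold even in labels where incumbents are very rare. We show that this forces an incumbent to accept either efficient role, and to be indifferent between them when she faces the mutant. We then build pairs of labels of geometrically increasing size, each of which transfers a fixed amount to the mutants. For even $k\le N/2$, the number of pairs that fit is of order $\log k$. The resulting advantage, of order $(\log k)/k$, vanishes at any fixed population share. It is nevertheless large enough to keep the sum in \eqref{eq:fix} bounded.

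An incumbent can do much better by refusing the worse role unless she is nearly sure of her partner. For $\delta\in(0,1/2]$, call a simple type \textbf{$\delta$-guarded} if
\[
U(a^*,a^\dagger)=3,\quad U(a^\dagger,a^*)=1,\quad U=0\text{ elsewhere},\qquad
V(a,b)=-\frac{1-\delta}{\delta}\,\mathbf 1_{\{a\ne a^*\}}.
\]

\begin{proposition}\label{p:guarded}
With incomplete information:
\begin{itemize}
\item[(i)] In any game, every type has $\Phi_N^*(\theta)\ge1/N$.
\item[(ii)] Suppose that the game has unequal roles and that $\pi(b,a^*)<h$ for all $b\in A$. Then a $\delta$-guarded type has $\Phi^*_N(\theta)=O(N^{-1+\eta})$, where $\eta=24\delta\sigma/\underline\pi$.
\end{itemize}
\end{proposition}

The additional condition in (ii) holds in every two-action game with unequal roles, and whenever $a^\dagger$ is a material best reply to $a^*$. In these games the supremum of attainable exponents is $1$, while every dominant type has exponent $0$. Guarded types give up efficiency in labels with many mutants, but much of that loss falls on the mutants themselves.

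\subsection{Parochial Efficiency in Large Populations}

For parochial efficient types, we can determine the size of the error in the continuum result, in every game.

\begin{proposition}\label{p:rate}
Fix any material game and let $\theta$ be parochial efficient. With incomplete information:
\begin{itemize}
\item[(i)] For every mutant, every stable outcome satisfies
\[
X_\tau\le-X_\theta\le h-\underline\pi+\sigma\bigl(1+\sqrt N\bigr).
\]
\item[(ii)] For an efficient mutant, every state has a stable outcome with
\[
X_\tau=-X_\theta\ge\frac\sigma2\Bigl(\sqrt{\min\{k,N-k\}/5}-2\Bigr)^+.
\]
\item[(iii)] $\Phi_N^*(\theta)$ is bounded away from zero if $\sigma>0$, and tends to zero if $\sigma=0$.
\end{itemize}
\end{proposition}

Thus, if $\sigma>0$ and $k/N$ tends to an interior share, the largest value of $G_\tau-G_\theta$ has order $N^{-1/2}$. With observable types it is $O(1/N)$, since at most one pair is mixed.

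\section{Concluding Remarks}

With observable types, finite populations refine dominance. They rank simple dominant types by what they concede to outsiders, and the minmax payoff determines the best possible rank. With unobservable types and unequal roles, they conflict with it: no type is both dominant and asymptotically safe from a single mutant.

These conclusions concern two types at a time, with everyone matched and reproduction proportional to payoffs. Except for Proposition \ref{p:best}(i), the lower bounds rely on selections that are unfavorable to the incumbent. They do not say that a particular rematching process would reach those outcomes. We also leave open whether the factor $N^\eta$ and the additional condition in Proposition \ref{p:guarded}(ii) can be removed.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alger, I., and J. W. Weibull (2013): ``Homo Moralis---Preference Evolution under Incomplete Information and Assortative Matching,'' \emph{Econometrica}, 81, 2269--2302.
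\item Choi, J.-K., and S. Bowles (2007): ``The Coevolution of Parochial Altruism and War,'' \emph{Science}, 318, 636--640.
\item Cooney, D., B. Allen, and C. Veller (2016): ``Assortment and the Evolution of Cooperation in a Moran Process with Exponential Fitness,'' \emph{Journal of Theoretical Biology}, 409, 38--46.
\item Dekel, E., J. C. Ely, and O. Yilankaya (2007): ``Evolution of Preferences,'' \emph{Review of Economic Studies}, 74, 685--704.
\item Gale, D., and L. S. Shapley (1962): ``College Admissions and the Stability of Marriage,'' \emph{American Mathematical Monthly}, 69, 9--15.
\item Hamilton, W. D. (1970): ``Selfish and Spiteful Behaviour in an Evolutionary Model,'' \emph{Nature}, 228, 1218--1220.
\item Herold, F., and C. Kuzmics (2009): ``Evolutionary Stability of Discrimination under Observability,'' \emph{Games and Economic Behavior}, 67, 542--551.
\item Moran, P. A. P. (1958): ``Random Processes in Genetics,'' \emph{Proceedings of the Cambridge Philosophical Society}, 54, 60--71.
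\item Nowak, M. A., A. Sasaki, C. Taylor, and D. Fudenberg (2004): ``Emergence of Cooperation and Evolutionary Stability in Finite Populations,'' \emph{Nature}, 428, 646--650.
\item Ok, E. A., and F. Vega-Redondo (2001): ``On the Evolution of Individualistic Preferences: An Incomplete Information Scenario,'' \emph{Journal of Economic Theory}, 97, 231--254.
\item Schaffer, M. E. (1988): ``Evolutionarily Stable Strategies for a Finite Population and a Variable Contest Size,'' \emph{Journal of Theoretical Biology}, 132, 469--478.
\item Sethi, R., and E. Somanathan (2001): ``Preference Evolution and Reciprocity,'' \emph{Journal of Economic Theory}, 97, 273--297.
\item Wang, Z., and J. Wu (2026): ``Preference Evolution under Partner Choice,'' arXiv:2304.11504, version of August 16, 2026.
\end{list}}

\appendix
\section{Omitted Proofs}

We use three facts throughout. For any $W$, the set of symmetric $W$-obedient agreements is compact, and it is nonempty because a symmetric Nash equilibrium exists. If $\alpha$ and $\rho(\alpha)$ are $W$-obedient, so is their average. An indifferent type obeys every agreement and is never a targeted member of a blocking pair.

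\subsection{From Payoffs to Fixation Probabilities}

\begin{lemma}\label{l:fix}
Fix $b_0,b_1>-h$ with $g=(b_0+b_1)/m<1$. Let $b_k=b_0$ for even $k$ and $b_k=b_1$ for odd $k$.
\begin{itemize}
\item[(a)] If $X_\tau\le b_k$ and $X_\theta\ge-m$ in every state, then $\phi_N\le CN^{g-1}$.
\item[(b)] If $X_\tau\ge b_k$ and $X_\theta\le\bar\pi-h$ in every state, then $\phi_N\ge cN^{g-1}$.
\item[(c)] If $X_\tau\ge0$ in every state, and $X_\tau\ge c_1\log k-c_2$ for even $k\le N/2$ with $c_1>0$, then $\phi_N\ge c$.
\end{itemize}
The constants $c,C>0$ depend only on the game and on $b_0,b_1$ or $c_1,c_2$.
\end{lemma}

\begin{proof}
Let $P_j$ be the $j$th product in \eqref{eq:fix}. Note that $\sum_{k\le j}b_k/(hk)=g\log j+O(1)$.

(a) We may assume $N\ge8$. For $k\le N/2$ we have $G_\theta/h\ge1-4/N$ and $G_\tau/h\le\exp(b_k/(hk))$. Hence $P_j\ge c'j^{-g}$ for $1\le j\le N/2$. Sum over $N/4\le j\le N/2$.

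(b) Put $\kappa=(\bar\pi-h)/h\in[0,1)$. Then $\log(G_\theta/h)\le\kappa/(N-k)$, and $\log(G_\tau/h)\ge b_k/(hk)-O(k^{-2})$ because $b_k>-h$. Hence
\[
P_j\le C'j^{-g}\Bigl(\frac{N}{N-j}\Bigr)^{\kappa}\qquad(1\le j<N).
\]
The terms with $j\le N/2$ sum to $O(N^{1-g})$ because $g<1$. So do the others, because $\kappa<1$.

(c) Here $G_\theta\le h\le G_\tau\le2h$. Since $\log(1+y)\ge y/2$ on $[0,1]$, we get $G_\theta/G_\tau\le\exp(-X_\tau/(mk))\le1$. Keeping only the even $k\le j/2$ gives $P_j\le C'\exp(-c'\log^2j)$ for $1\le j<N$. This bound is summable and independent of $N$.
\end{proof}

\subsection{Proofs for Section \ref{s:complete}: Complete Information}

\subsubsection{Proof of Lemma \ref{l:exist}}

Let $w_t$ be the highest utility in a symmetric correlated equilibrium between two type-$t$ agents, and let every same-type pair play such an equilibrium. By symmetrization, no correlated equilibrium gives two type-$t$ agents a total above $2w_t$. So same-type partners cannot block, and any other same-type block requires two agents with utility below $w_t$.

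Let $F\subset\mathbb R^2$ be the nonempty compact set of utility pairs, net of $(w_\theta,w_\tau)$, from correlated equilibria between $\theta$ and $\tau$.

Suppose that $F$ contains a nonnegative point. Match every agent of the less numerous type with an agent of the other type, choosing either type in case of a tie. Use a point of $F$ that maximizes the former's net utility subject to the latter's being nonnegative. The remaining agents are even in number and pair up. All net utilities are nonnegative, and a cross-type block would contradict the maximization.

Suppose instead that every point of $F$ has a negative coordinate. If $k$ is even, use only same-type pairs; no cross-type block exists. If $k$ is odd, use one mixed pair, at a point $f\in F$ that maximizes $\min\{f_1,0\}+\min\{f_2,0\}$. At most one agent of each type has negative net utility, so there is no same-type block. A cross-type block requires $f'\in F$ with $f'_l>\min\{f_l,0\}$ for $l=1,2$. Since $f'$ has a negative coordinate, it would have a strictly higher objective value than $f$, a contradiction. \qed

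\subsubsection{Proof of Proposition \ref{p:best}}

Let $t$ be opportunistic or hostile. Any two type-$t$ agents with utility below $m$ block with a symmetric efficient agreement. Utility is below $m$ in every mixed pair and in every inefficient pair. Hence all pairs of type-$t$ agents play efficiently, and there is at most one mixed pair. The number of mixed pairs has the parity of $k$, so it is one for odd $k$ and zero for even $k$.

(i) In a mixed pair, an opportunistic mutant plays a material best reply given each recommendation, so she earns at least $v$. Thus $X_\tau\ge v-h$ for odd $k$ and $X_\tau=0$ for even $k$. Pairs of incumbents contribute at most zero to $X_\theta$, so $X_\theta\le\bar\pi-h$. Apply Lemma \ref{l:fix}(b) with $b_0=0$ and $b_1=v-h$, for which $1-g=3/2-v/m$.

(ii) Given her recommendation, a hostile incumbent in a mixed pair faces some distribution $z$ of actions. She leaves her partner $\min_a\pi(z,a)\le v$. Thus $X_\tau\le v-h$ for odd $k$, $X_\tau\le0$ for even $k$, and $X_\theta\ge-h$. Apply Lemma \ref{l:fix}(a). \qed

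\subsubsection{Proof of Proposition \ref{p:formula}}

We first draw two consequences from dominance against $\iota$. In both of the continuum outcomes below, pairs of indifferent agents play efficiently. Every incumbent has utility at least $w$, so the outcomes are stable.

First, let the incumbents match among themselves and play any symmetric $U$-obedient agreement of value $w$. Since $G_\iota=h$, this agreement must be efficient. Second, let $\alpha$ be $V$-obedient with $V(\alpha)\ge w$, and match every incumbent with an indifferent agent under $\alpha$. As $\varepsilon\to1$ we have $G_\iota\to h$, so $\pi(\alpha)\ge h$. In particular, $Z\le h$.

Put $b_1=Y-h$ and $b_0=(Y+Z-m)^+$. Since $0<Y<m$ and $Z\le h$, the hypotheses on $b_0,b_1$ in Lemma \ref{l:fix} hold, and $1-g=\gamma(\theta)>0$.

\emph{Upper bound.} Fix any mutant and any weakly stable outcome. Call an incumbent content if her utility is at least $w$. At most one incumbent is not content, since two would block. A pair of content incumbents plays efficiently, because the symmetrization of its agreement has value $w$. A content incumbent in a mixed pair earns at least $h$. So all pairs but one contribute nonnegatively to $X_\theta$, and $X_\theta\ge-m$.

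Pairs of mutants contribute at most zero to $X_\tau$. Each mixed pair contributes at most $Y-h$, and all but one contribute at most $Z-h\le0$. The number of mixed pairs has the parity of $k$. Hence $X_\tau\le b_k$, and Lemma \ref{l:fix}(a) applies.

\emph{Lower bound.} Let $\tau=\iota$. For odd $k$, form one mixed pair attaining $Y$. For even $k$, form two mixed pairs attaining $Y$ and $Z$ if $b_0>0$, and none otherwise. Let all other pairs play a symmetric $U$-obedient agreement of value $w$, which is efficient. At most one incumbent is not content, so the outcome is weakly stable. It has $X_\tau=b_k$. Moreover, $X_\theta\le\bar\pi-h$ for odd $k$, and $X_\theta\le-X_\tau\le0$ for even $k$. Lemma \ref{l:fix}(b) applies. \qed

\subsection{Proofs for Section \ref{s:incomplete}: Incomplete Information}

\begin{lemma}\label{l:pool}
Let $\tau=\iota$, in either the finite or the continuum model. Suppose that all incumbents have the same label $\lambda$, which is matched with itself, and put $p=p_\lambda$. If all its pairs play a symmetric $W_p$-obedient agreement of maximal $W_p$-value, the outcome is stable.
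\end{lemma}

\begin{proof}
Obedience is immediate. A block must target two incumbents. Considering the case in which the nontargeted types join and obey, we see that the proposal and its reversal are $W_p$-obedient and have values above the current one. Their average contradicts maximality.
\end{proof}

In a game with unequal roles, the efficient agreements are the lotteries $\ell_\xi$, $\xi\in[-1,1]$, that put probability $(1+\xi)/2$ on $(a^*,a^\dagger)$ and the rest on $(a^\dagger,a^*)$. We have $\rho(\ell_\xi)=\ell_{-\xi}$ and $\pi(\ell_\xi)=h+\xi\sigma$.

\subsubsection{Proof of Proposition \ref{p:constant}}

\begin{lemma}\label{l:structure}
Suppose that the game has unequal roles, that $\theta$ is dominant with incomplete information, and that $\tau=\iota$. After a positive affine transformation of $u_\theta$:
\begin{itemize}
\item[(a)] every $\ell_\xi$ is $W_p$-obedient for every $p\in[0,1]$;
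\item[(b)] $U(\alpha)+U(\rho(\alpha))\le2$ whenever $\alpha$ and $\rho(\alpha)$ are $U$-obedient;
\item[(c)] $U(\ell_\xi)=1+d\xi$ for some $d\in\mathbb R$, $V(\ell_\xi)=0$, and $V(a,a^*)\le0$ for all $a$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $q\in(0,1]$. Consider continuum outcomes with two labels. The first has share $q$ and mass $(1-\varepsilon)/q$, so it contains all incumbents. The second has share $0$, and pairs within it play efficiently. As $\varepsilon\to1$, we have $G_\iota\to h$. Thus an arrangement that is stable for $\varepsilon$ arbitrarily close to $1$ must pay the first label at least $h$.

Match the first label with itself as in Lemma \ref{l:pool}. Its agreement must be efficient, and it is symmetric, so it is $\ell_0$. Hence $\ell_0$ is $W_q$-obedient for all $q\in(0,1]$, and for $q=0$ by continuity. Under $\ell_0$ a recommendation determines the partner's action, so $a^*$ and $a^\dagger$ are best replies to each other. This proves (a). Taking $q=1$ and symmetrizing gives (b) with $2U(\ell_0)$ in place of $2$.

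Next match the whole first label with members of the second, under $\ell_{-1/2}$. This is obedient by (a) and pays less than $h$, so two incumbents must be able to block. Put $v_0=\min\{V(\ell_1),V(\ell_{-1})\}$. By (a),
\[
V(\ell_1)=\max_aV(a,a^\dagger),\qquad V(\ell_{-1})=\max_aV(a,a^*).
\]
The proposal is $U$-obedient on both sides, since the nontargeted types may stay out. One side therefore has $U$-value at most $U(\ell_0)$. If the nontargeted type joins and plays a suitable constant action, that side obtains at most $qU(\ell_0)+(1-q)v_0$. Consequently,
\[
qU(\ell_0)+(1-q)v_0>V(\ell_{-1/2})\ge v_0\qquad\text{for all }q\in(0,1].
\]
Letting $q\to0$ gives $V(\ell_{-1/2})=v_0$, and so $V(\ell_1)=V(\ell_{-1})=v_0$. Taking $q=1$ gives $U(\ell_0)>v_0$. Normalize $v_0=0$ and $U(\ell_0)=1$.
\end{proof}

Return to the finite model with $\tau=\iota$, and consider outcomes in which all play is efficient. They are obedient by Lemma \ref{l:structure}(a). Suppose that incumbents $i$ and $j$ block with $\alpha$. Both $\alpha$ and $\rho(\alpha)$ are $U$-obedient. Since the nontargeted types may join and play $a^*$, part (c) gives $p_{ij}U(\alpha)>z_i$ and $p_{ji}U(\rho(\alpha))>z_j$. By part (b), the outcome is therefore stable if
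\begin{equation}\label{eq:noblock}
\frac{z_i}{p_{ij}}+\frac{z_j}{p_{ji}}\ge2
\quad\text{whenever $i\neq j$ can both be incumbents.}
\end{equation}

\emph{Step 1: one tier.} Fix an odd $r\ge5$ such that $2/(r-1)\le|d|$ if $d\ne0$. Set $\chi=0$ if $d=0$, $\chi=1/2$ if $d>0$, and $\chi=2$ if $d<0$. For $s=9^l$ with $l\ge1$, tier $s$ consists of two labels. Label $S$ has $s$ members and one incumbent. Label $B$ has
\[
n=(r-1)s+1+\chi(s-1)
\]
members and $r$ incumbents. Since $4$ divides $s-1$, the number $n$ is an odd integer, and $s<n\le(r+1)s$. Put
\[
\beta=sp_B=\frac{(r-1)s}{(r-1)s+\chi(s-1)}\in\Bigl[1-\frac2{r-1},\,1\Bigr]\subseteq\Bigl[\frac12,1\Bigr].
\]
Let $\xi=(1-\beta)/d$ if $d\ne0$, and $\xi=1$ if $d=0$. In all cases $|\xi|\le1$ and $d\xi=1-\beta$.

Match each member of $S$ with a member of $B$, giving the former the agreement $\ell_\xi$. Pair the other $n-s$ members of $B$ under $\ell_0$. An incumbent in $B$ has utility $p_B$ in either kind of match, because $(1-d\xi)/s=p_B$. The incumbent in $S$ has utility $q_B(2-\beta)$. The left side of \eqref{eq:noblock} is $1+1$ for two members of $B$, and $(2-\beta)+\beta$ for one member of each label. Two members of $S$ cannot both be incumbents.

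The tier's contribution to $X_\tau$ is
\[
s(q_B-q_S)\,\xi\sigma=(1-\chi)\,\frac{s-1}{n}\,\xi\sigma .
\]
By the choice of $\chi$, this is positive and has a positive limit as $s\to\infty$. It is therefore at least some $c_0>0$ that does not depend on $s$.

\emph{Step 2: many tiers.} For even $k$, use the tiers $s=9,\dots,9^L$, with $L\ge0$ maximal such that they contain at most $\min\{k,N-k\}$ agents in total. Then $L\ge\log_9\min\{k,N-k\}-O(1)$. Each tier contains an even number of agents of each type. Put the remaining agents in labels with shares $1$ and $0$, omitting empty labels, and pair them within labels under $\ell_0$.

In tier $s$, incumbents have utility at least $1/(2s)$, and the two shares are different and lie in $[1/(2s),2/s]$. Hence all labels have distinct shares. If $i$ is in tier $s$ and $j$ is in tier $s'\ge9s$, then $z_i/p_{ij}\ge s'/(4s)>2$. If $q_i=1$, then $z_i=1$, so $z_i/p_{ij}>2$ for every $j$ in a tier. Two agents with share $1$ satisfy \eqref{eq:noblock} with equality. The outcome is thus stable, and $X_\tau\ge c_0L$.

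For odd $k$, use a single label and the agreement $\ell_0$. Then \eqref{eq:noblock} holds and $X_\tau=0$. Lemma \ref{l:fix}(c) now bounds $\phi_N$ away from zero.

Finally, an efficient mutant has her highest possible utility in all these outcomes, so she obeys and never blocks. If $\theta$ is simple, replacing $\iota$ by this mutant leaves $V$ unchanged, and the same selection is stable. \qed

\subsubsection{Proof of Proposition \ref{p:guarded}}

For (i), apply Lemma \ref{l:pool} with a single label in every state. Then $G_\theta=G_\tau$, and \eqref{eq:fix} gives $\phi_N=1/N$.

For (ii), fix any mutant and any stable outcome, and put $K=(1-\delta)/\delta$.

\emph{Step 1: incentives.} If $p<1-\delta$, then $a^*$ is strictly dominant under $W_p$. It yields at least $0$, while any other action yields at most $p-(1-p)K<0$.

If $p\ge1-\delta$, an incumbent obeys every $\ell_\xi$. Obedience yields $3p$ or $p-(1-p)K\ge0$, while deviations yield at most $0$. Her utility is
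\[
W_p(\ell_\xi)=w(p)+\xi\Bigl(p+\frac{(1-p)K}{2}\Bigr),\qquad w(p):=2p-\frac{(1-p)K}{2}.
\]
This is increasing in $p$, and $3/4\le w(p)\le2$ on $[1-\delta,1]$. Because $V$ does not depend on the partner's action, the behavior of a nontargeted type is irrelevant. If that type stays out, the belief rises to $1$. So if $p_{ij},p_{ji}\ge1-\delta$, incumbents $i$ and $j$ block with any lottery that both strictly prefer at these beliefs. For such $i$ and $j$, we obtain two conclusions.
\begin{itemize}
\item[(A)] Either $z_i\ge w(p_{ij})$ or $z_j\ge w(p_{ji})$.
\item[(B)] If they are partners, they play efficiently. Otherwise both gain by replacing the action pairs outside $\E$, which yield at most $0$, with $\ell_0$.
\end{itemize}

\emph{Step 2: accounting.} Let $\kappa=h-\max_b\pi(b,a^*)>0$. Suppose that $\varepsilon:=k/N$ is at most $\varepsilon_0:=\delta\kappa/(2m)$, and note that $\varepsilon_0\le\delta/2$. Define
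\[
D=\sum_i(1-\varepsilon-q_i)(x_i-h)=k(1-\varepsilon)(G_\tau-G_\theta).
\]
Consider partners $i,j$ with $q_i\ge q_j$, and let $\omega=m-x_i-x_j\in[0,m]$. Their contribution to $D$ is
\begin{equation}\label{eq:pair}
(q_i-q_j)(x_j-h)+(q_i-1+\varepsilon)\,\omega .
\end{equation}

Suppose first that they have the same label $\lambda$. If $q_\lambda\le1-\varepsilon$, then \eqref{eq:pair} is nonpositive. Otherwise $1-p_\lambda\le2(1-q_\lambda)\le\delta$, so $\omega=0$ by (B), and \eqref{eq:pair} is zero.

Suppose next that $q_i>q_j$ and $q_j<1-\delta$. Agent $i$ may be an incumbent, so she is always recommended $a^*$, and $x_j\le h-\kappa$. If $q_i\le1-\varepsilon$, both terms in \eqref{eq:pair} are nonpositive. Otherwise their sum is at most $-\delta\kappa/2+\varepsilon m\le0$.

In the remaining case, $q_i>q_j\ge1-\delta$. By (B), $\alpha_i=\ell_{-\xi_i}$ for some $\xi_i$, and \eqref{eq:pair} equals $\sigma(q_i-q_j)\xi_i$. Call such an agent $i$ \emph{exploited} if $\xi_i>0$. Then
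\begin{equation}\label{eq:exploit}
D\le\sigma\sum_{i\text{ exploited}}(q_i-q_{\mu(i)})\,\xi_i,
\qquad\text{and}\qquad z_i\le w(q_{\mu(i)})-\frac{\xi_i}{2}\ \text{ for exploited }i.
\end{equation}

\emph{Step 3: within a label.} Let $\lambda$ contain an exploited agent, so that $q_\lambda>1-\delta$. If $n_\lambda\ge2$, at most one exploited member has $q_{\mu(i)}<p_\lambda$. Indeed, two such members would have $p_\lambda>1-\delta$ and utilities below $w(p_\lambda)$, contrary to (A). Since $q_\lambda-p_\lambda=(1-q_\lambda)/(n_\lambda-1)$,
\[
\sum_{i\in\lambda\text{ exploited}}(q_i-q_{\mu(i)})\le\delta+n_\lambda(q_\lambda-p_\lambda)\le3\delta.
\]
The bound $3\delta$ is trivial if $n_\lambda=1$.

\emph{Step 4: across labels.} List the labels that contain exploited agents in order of their shares, $q^1<\dots<q^M$. Let $\xi^l$ be the largest $\xi_i$ among exploited members of label $l$. For $l\ge2$, take $i$ attaining $\xi^l$ and an exploited $j$ in label $l-1$. Since $z_j<w(q^l)$, conclusion (A) gives $z_i\ge w(q^{l-1})$. By \eqref{eq:exploit}, $\xi^l\le2(w(q^l)-w(q^{l-1}))$. Therefore $\sum_l\xi^l\le1+2(2-3/4)<4$.

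Steps 2--4 give $D\le12\delta\sigma$. As $1-\varepsilon\ge1/2$ and $G_\theta\ge\underline\pi$, we obtain $G_\tau/G_\theta\le1+\eta/k$ for all $k\le\varepsilon_0N$. Each product in \eqref{eq:fix} with $j\le\varepsilon_0N$ is then at least $(eN)^{-\eta}$. Hence $\phi_N\le(eN)^\eta/(\varepsilon_0N)$. \qed

\subsubsection{Proof of Proposition \ref{p:rate}}

(i) Two agents who can both be incumbents block with a symmetric efficient agreement whenever $z_i<mp_{ij}$ and $z_j<mp_{ji}$. This is the blocking argument of WW: obedience is optimal, and nontargeted types contribute zero utility whatever they do. In particular, partners who can both be incumbents play efficiently. Call these pairs \emph{regular}. A regular pair contributes at most $\sigma|q_i-q_j|$ to $-X_\theta$.

An incumbent outside the regular pairs has utility zero. Hence no two agents outside these pairs can both be incumbents. Their shares $q_i$ thus sum to at most $1$, and they contribute at most $h-\underline\pi$ to $-X_\theta$.

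For $y\in[0,1]$, let $I(y)$ be the set of agents $i$ in regular pairs with $q_{\mu(i)}\le y<q_i$. The sum of $|q_i-q_j|$ over regular pairs equals $\int_0^1|I(y)|\,dy$. Every member of $I(y)$ has $z_i\le my$. Two members with different labels would block, and so would two members of a label with $p_\lambda>y$. Thus, if $|I(y)|\ge2$, then $I(y)$ lies in a single label $\lambda$, and $p_\lambda\le y<q_\lambda$.

Let $t_\lambda$ be the measure of the set of $y$ associated with $\lambda$ in this way. These sets are disjoint, so $\sum_\lambda t_\lambda\le1$. Also $n_\lambda t_\lambda\le1$, because $q_\lambda-p_\lambda\le1/n_\lambda$ when $r_\lambda\ge1$ and $n_\lambda\ge2$. By the Cauchy--Schwarz inequality,
\[
\int_0^1|I(y)|\,dy\le1+\sum_\lambda n_\lambda t_\lambda\le1+\sum_\lambda\sqrt{n_\lambda t_\lambda}\le1+\sqrt N .
\]
Together with $X_\theta+X_\tau\le0$, this proves (i).

(ii) Let $L$ be the largest positive integer with the parity of $k$ such that $5L^2\le\min\{k,N-k\}$. If there is none, the claimed bound is zero, and a single label with symmetric efficient play suffices.

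Otherwise put $n=2L+2$. For $r=1,\dots,L$, tier $r$ has a label $B_r$ with $n$ members and $r$ incumbents, and a label $S_r$ with $n-2$ members and $r-1$ incumbents. Since $2r<n$,
\begin{equation}\label{eq:order}
p_{B_r}=\frac{r-1}{n-1}\ \le\ q_{S_r}=\frac{r-1}{n-2}\ <\ q_{B_r}=\frac rn\ <\ \frac r{n-1}.
\end{equation}
Match each member of $S_r$ with a member of $B_r$, using an efficient action pair that pays the former $h+\sigma$. Pair the two other members of $B_r$ with each other. The tiers use $L^2$ incumbents and $3L^2+2L$ mutants, which leaves a nonnegative even number of each type. Pair these agents within types. The incumbents among them get a label with share $1$, and the mutants join $S_1$, whose share is $0$. All pairs within labels play symmetric efficient agreements.

Everyone obeys, and mutants cannot gain. Since nontargeted types may join, an incumbent $i$ can block with $j$ only if $p_{ij}>p_{i\mu(i)}$. This is impossible if $q_i=1$. By \eqref{eq:order}, it is also impossible if $j$ is in a lower tier than $i$, if $i\in S_r$ and $j$ is in tier $r$, or if $i,j\in B_r$. Every potential blocking pair has a member covered by one of these cases, so the outcome is stable. Finally,
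\[
X_\tau=-X_\theta=\sigma\sum_{r=1}^L(n-2)(q_{B_r}-q_{S_r})=\sigma\sum_{r=1}^L\Bigl(1-\frac{2r}n\Bigr)=\frac{\sigma L}2,
\]
and $L>\sqrt{\min\{k,N-k\}/5}-2$ by maximality.

(iii) If $\sigma>0$, combine (ii) with Lemma \ref{l:fix}(c). If $\sigma=0$, combine (i) with Lemma \ref{l:fix}(a), taking $b_0=b_1=h-\underline\pi$. This gives $\Phi_N^*(\theta)=O(N^{-2\underline\pi/m})$. \qed

\end{document}
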